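# The error floor of interleaved codes for massively parallel probe storage channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** All $N$ probes of a probe storage array suffer the same positioning error. Hambrey, Parnell and Zaboronski showed that, as $N\to\infty$, this forces an error floor on codes confined to one reading of the array. We study codes spread over any number $T$ of readings, for a Gaussian pulse and Gaussian jitter of fixed variance with arbitrary correlations in time. We prove that the smallest sector error rate at rate $R$ lies, up to a factor $K$, between the outage probabilities at rates $R-K/N$ and $R+K/N$. The constant $K$ depends only on $R$ and on the ratio of pulse width to jitter strength. It is the same for all array sizes, depths, noise levels and correlations. The order $1/N$ in the upper bound cannot be improved.

For large arrays and weak noise we draw two consequences. If $T$ is fixed, the correlation matrix is non-singular and $RT$ is not an integer, we find the exponent, the logarithmic factor and the leading constant of the error floor. If the jitter is stationary with non-negative summable correlations, we find the exact rate at which deep interleaving lowers the floor.

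## I. Introduction

A probe storage device such as the Millipede [2] reads and writes with thousands of tips which move together. One large positioning error can therefore destroy a whole reading. Hambrey, Parnell and Zaboronski [1] modelled this effect by the *global jitter channel*, with noise strength $\sigma$, jitter strength $\sigma_J$ and pulse width $W$.

Let $P_{out}(R)$ be the outage probability, that is, the probability that the capacity conditional on the jitter is at most $R$. For non-interleaved codes and $N\to\infty$, the bounds of [1] place the best sector error rate between $R^{-1}\int_0^RP_{out}(r)\,dr$ and $P_{out}(R)$. Both behave as $\sigma^\gamma$ up to logarithms, where $\gamma=W^2/2\sigma_J^2$. The authors concluded that good codes must be interleaved, and estimated the depth heuristically. What error rate can an interleaved code actually reach?

The channel is a block-fading channel in the sense of [3], and that literature gives several partial answers. For power-constrained quasi-static channels, Yang, Durisi, Koch and Polyanskiy [4] showed that the best rate is within $O(\log N/N)$ of the outage capacity. Their expansion keeps the fading law, the signal-to-noise ratio (SNR) and the error probability fixed. For discrete inputs and a fixed number of independent gains known to the receiver, the high-SNR exponent is given by the Singleton bound [5]–[7], and [8] adds a one-sided bound on the constant. The approximately universal codes of [9] attain the outage exponent of coherent channels for every fading law, again at the level of exponents. Recently Xu and Zhao [10] determined when outage predicts the optimal rate for a fixed number of correlated Gaussian fading blocks and a growing number of antennas.

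A storage system combines very small error rates, high SNR, deep interleaving and unknown correlated gains. It calls for an estimate in relative terms which is uniform in all these parameters. Our main result, Theorem 1, is such an estimate. For the Gaussian pulse and Gaussian jitter, the best sector error rate $P^*$ satisfies

$$K^{-1}P_{out}(R-K/N)\le P^*\le K\,P_{out}(R+K/N),\qquad K=K(R,\gamma).$$

No limit is taken and there is no additive error term. Because of the factor $K$, this complements expansions at a fixed error probability such as [4] rather than containing them.

The proof uses the random coding and expurgation methods of Gallager [11] and the converse method of Arimoto [12]. The additional idea is to express their losses as a small attenuation of the signal, and then to show that such an attenuation can be imitated by slightly stronger jitter, whatever the correlations.

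The paper is laid out as follows. Section II describes the model and Section III the decoder. Sections IV and V give upper and lower bounds for any jitter distribution, and Section VI deduces the main theorem. Section VII computes the error floor at fixed depth, and Section VIII treats deep interleaving. Section IX summarises the results. The longer calculations are in the Appendices.

## II. Channel model

As in [1], probe $k$ returns $p(J_t)a_t^{(k)}+\sigma n_t^{(k)}$ at time $t$. Here $a_t^{(k)}\in\{0,1\}$, $p(J)=e^{-J^2/W^2}$, and the $n_t^{(k)}$ are independent standard Gaussians, independent of the jitter. Put $u_t=J_t/W$ and divide by $\sigma$:

$$\mathbf y_t=x_t\mathbf a_t+\mathbf n_t\in\mathbb R^N,\qquad x_t=\sigma^{-1}e^{-u_t^2},\qquad t=1,\dots,T.\tag{1}$$

The vector $u$ is centred Gaussian with covariance $\Sigma/2\gamma$, where $\Sigma$ is any correlation matrix, possibly singular. We write $L=\max(1,\ln(1/\sigma))$.

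A code of depth $T$ and rate $R\in(0,1)$ assigns a word $(\mathbf a_1,\dots,\mathbf a_T)$ to each of $M=\lceil2^{NTR}\rceil$ equally likely messages. We call the $\mathbf a_t$ its rows. Let $P^*$ be the infimum of the average error probability over all codes and all decoders which see only the outputs. The non-interleaved case of [1] is $T=1$.

For one probe with known amplitude $x$ and uniform input, the information density is distributed, for either value of the bit, as

$$i_x=\ln2-\ln(1+e^{-V}),\qquad V\sim\mathcal N(x^2/2,x^2).$$

Put $I(x)=\mathbb E\,i_x$. The capacity in bits is $C(x)=I(x)/\ln2$, and

$$P_{out}(r)=\Pr\Big(\sum_tC(x_t)\le rT\Big).$$

We also need the outage probability of an attenuated signal. Define

$$\psi_\eta(x)=\begin{cases}xe^{-\eta/(1+x^2)},&|\eta|\le1,\\ xe^{-\eta},&\eta>1,\end{cases}\qquad G(r,\eta)=\Pr\Big(\sum_tC(\psi_\eta(x_t))\le rT\Big).$$

Then $G$ is non-decreasing in $\eta$ and $G(r,0)=P_{out}(r)$.

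The letters $c,K$ denote positive constants which may change from line to line, and $f\asymp g$ means $cg\le f\le Kg$. In Sections II–V these constants are absolute. The following facts are derived in Appendix A.

**Lemma 1.**

(a) *$I$ is strictly increasing, is concave as a function of $x^2$, and satisfies*

$$I(x)\le\frac{x^2}8,\qquad xI'(x)\asymp\frac{x^2e^{-x^2/8}}{1+x},\qquad\ln2-I(x)\asymp\frac{e^{-x^2/8}}{1+x}.$$

(b) *There is $\kappa>0$ such that $e^{I(x)}\le2/(1+e^{-\kappa x^2})$ for all $x$.*

(c) *There is $c_0\in(0,1/4]$ such that $\ln\mathbb Ee^{-c_0\eta i_x}\le-c_0\eta I(\psi_\eta(x))$ for all $x>0$ and $|\eta|\le1$.*

## III. Decoding without knowledge of the jitter

Trying every amplitude on a grid would cost of order $\log N$ bits per reading. However, as observed in [1], the outputs themselves reveal the amplitude. We show that the cost is in fact bounded, uniformly in the amplitude.

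Let $\mathcal A$ be the set of rows of weight at least $N/4$. Every row or its complement is in $\mathcal A$, so $|\mathcal A|\ge2^{N-1}$. Let $\phi$ be the standard Gaussian density on $\mathbb R^N$, and put

$$h(\mathbf a,\mathbf y)=\max_{\xi\in\mathbb R}\phi(\mathbf y-\xi\mathbf a),\qquad\bar h(\mathbf y)=\frac1{|\mathcal A|}\sum_{\mathbf b\in\mathcal A}h(\mathbf b,\mathbf y),\qquad q_\xi(\mathbf y)=2^{-N}\sum_{\mathbf b\in\{0,1\}^N}\phi(\mathbf y-\xi\mathbf b).$$

We use the generalised likelihood decoder, which maximises $\prod_th(\mathbf a_t,\mathbf y_t)$ over the code. Equivalently, it minimises $\sum_t\operatorname{dist}(\mathbf y_t,\mathbb R\mathbf a_t)^2$. Ties count as errors.

**Lemma 2.** *If $\mathbf a$ is uniform on $\mathcal A$ and $\mathbf y=x\mathbf a+\mathbf n$, then $\mathbb E\sqrt{\bar h(\mathbf y)/q_x(\mathbf y)}\le K$ for all $N$ and $x>0$.*

*Proof.* We sum Hellinger affinities, as is done in estimation theory [13]. Let $\tilde q_\xi\le q_\xi$ be the part of the sum defining $q_\xi$ with $\mathbf b\in\mathcal A$. The density of $\mathbf y$ is at most $2\tilde q_x$. Rounding the maximiser in $h$ to the grid $\Xi=x+\mathbb Z/\sqrt N$ loses at most a factor $e^{1/8}$. Hence $\bar h\le2e^{1/8}\sum_{\xi\in\Xi}\tilde q_\xi$, and

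$$\mathbb E\sqrt{\bar h/q_x}\le K\sum_{\xi\in\Xi}\int\sqrt{\tilde q_x\tilde q_\xi}.$$

It suffices to bound each integral by $e^{-cN(x-\xi)^2}$.

Suppose $|x-\xi|\le10$. The one-probe factors of the product densities $q_x$ and $q_\xi$ are at total variation distance at least $c|x-\xi|$. Their affinity is therefore at most $(1-c^2(x-\xi)^2)^{1/2}$, which gives the bound.

Suppose $|x-\xi|>10$. For $\mathbf a,\mathbf b\in\mathcal A$ we have $\|x\mathbf a-\xi\mathbf b\|^2\ge N(x-\xi)^2/8$. For $\xi\ge0$ this is seen on the support of the row with the larger amplitude. For $\xi<0$ the left side is at least $N(x^2+\xi^2)/4$. So the integral is at most

$$2^{-N}\sum_{\mathbf a,\mathbf b\in\mathcal A}e^{-\|x\mathbf a-\xi\mathbf b\|^2/8}\le2^Ne^{-N(x-\xi)^2/64}\le e^{-N(x-\xi)^2/128}.\qquad\square$$

We also need the probability of confusing two given codewords. Put $D(\mathbf a,\mathbf b)=\operatorname{dist}(\mathbf a,\mathbb R\mathbf b)^2$. If $(\mathbf a_t)$ is written, then conditionally on the jitter

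$$\Pr\big((\mathbf b_t)\text{ scores at least as well as }(\mathbf a_t)\big)\le2^T\exp\Big(-\frac1{16}\sum_tx_t^2D(\mathbf a_t,\mathbf b_t)\Big).\tag{2}$$

Indeed, let $\mathbf n_t'$ be the projection of $\mathbf n_t$ on the span of $\mathbf a_t$ and $\mathbf b_t$, and let $\chi=\sum_t\|\mathbf n'_t\|^2$. The event in (2) implies $\sum_t\operatorname{dist}(x_t\mathbf a_t+\mathbf n'_t,\mathbb R\mathbf b_t)^2\le\chi$. The triangle inequality then gives $\sum_tx_t^2D(\mathbf a_t,\mathbf b_t)\le4\chi$. Since $\mathbb Ee^{\chi/4}\le2^T$, Markov's inequality gives (2).

## IV. The random coding bound for interleaved codes

Random codes alone do not suffice. At fixed $N$ and very weak noise, their error rate is dominated by accidental close pairs of codewords. We remove such pairs using a worst-case pairwise criterion in the spirit of [9].

**Proposition 1.** *There are absolute constants $K$ and $c_1\in(0,c_0/4]$ with the following property. For any jitter distribution, any $\delta\ge K/N$ and $\Lambda=c_1N\delta T$,*

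$$P^*\le\Big(1-\frac2{N\delta}\Big)^{-1}\int_0^\infty\Lambda e^{-\Lambda\eta}\,G(R+\delta,\eta)\,d\eta.\tag{3}$$

*Proof.* Put $r=R+\delta$ and define the margin

$$\mu=\sup\Big\{\eta\ge0:\sum_tC(\psi_\eta(x_t))>rT\Big\},$$

with $\mu=0$ if the set is empty. Since $\Pr(\mu<\eta)\le G(r,\eta)$, the integral in (3) is at least $\mathbb Ee^{-\Lambda\mu}$. Draw $2M$ codewords with all rows independent and uniform on $\mathcal A$.

*Small margin.* Fix the jitter. Given the written word and the output, a competitor scores at least as well with probability at most $\prod_t\bar h(\mathbf y_t)/h(\mathbf a_t,\mathbf y_t)$. Moreover

$$h(\mathbf a_t,\mathbf y_t)\ge\phi(\mathbf y_t-x_t\mathbf a_t)=e^{S_t}q_{x_t}(\mathbf y_t),$$

where $S_t$ is a sum of $N$ independent copies of $i_{x_t}$.

Let $0<\eta<\min(\mu,1)$ and $\rho=c_0\eta/2$. Use the union bound, the inequality $\min(1,z)\le z^\rho$ and the Cauchy–Schwarz inequality. By Lemmas 1(c) and 2, the ensemble error probability is at most

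$$(2M)^\rho\prod_t\big(\mathbb Ee^{-2\rho S_t}\big)^{1/2}\big(\mathbb E(\bar h/q_{x_t})^{2\rho}\big)^{1/2}\le\big(4K^T2^{-N\delta T}\big)^\rho\le e^{-\rho N\delta T/2}.$$

Here $\mathbb E(\bar h/q_{x_t})^{2\rho}\le K^{4\rho}$ by Jensen's inequality. Letting $\eta$ increase, we obtain the bound

$$\exp\big(-c_0N\delta T\min(\mu,1)/4\big),\tag{4}$$

which is trivially valid for $\mu=0$ as well.

*Large margin.* Let $\mathbf a,\mathbf b\in\mathcal A$. Suppose $n_1$ positions carry a one in $\mathbf a$ only, $n_2$ in $\mathbf b$ only, and $n_3$ in both. The Hamming distance is $j=n_1+n_2$, and

$$D(\mathbf a,\mathbf b)=n_1+\frac{n_2n_3}{n_2+n_3}\ge\frac12\min(j,N/4).$$

Define

$$g(\mathbf a,\mathbf b)=\sup_{x\ge0}\exp\big(NI(x)-4\kappa x^2D(\mathbf a,\mathbf b)\big).$$

By Lemma 1(b), $g\le\sup_{0<w\le1}2^Nw^{2\min(j,N/4)}(1+w)^{-N}$. This is at most $1$ if $j\ge N/4$, and at most $2^N/\binom N{2j}$ otherwise. For $j<N/4$,

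$$\binom N{2j}\Big/\binom Nj=\prod_{k=1}^j\frac{N-2j+k}{j+k}\ge(3/2)^j.$$

So the mean of $g$ over $\mathbf b\in\mathcal A$ is at most $1+2\sum_{j\ge0}(2/3)^j=7$.

Call a codeword $(\mathbf a_t)$ *good* if the sum of $\prod_tg(\mathbf a_t,\mathbf b_t)$ over the other codewords is at most $2M7^TN\delta$. A codeword fails to be good with probability at most $1/(N\delta)$.

If $\mu>1$, then $\sum_tC(x_te^{-\mu})\ge rT$. For a good codeword the definition of $g$ then gives

$$\sum_{(\mathbf b_t)}\exp\Big(-4\kappa e^{-2\mu}\sum_tx_t^2D(\mathbf a_t,\mathbf b_t)\Big)\le2^{-NTr}\,2M7^TN\delta\le e^{-N\delta T/2}.$$

Choose an absolute $\mu_0\ge1$ such that $\beta:=e^{2\mu}/(64\kappa)\ge\mu$ whenever $\mu\ge\mu_0$. Apply (2) and the inequality $\sum z_k^\beta\le(\sum z_k)^\beta$. When $\mu>\mu_0$, a good codeword is misread with probability at most

$$2^Te^{-\mu N\delta T/2}\le e^{-\mu N\delta T/4}.\tag{5}$$

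*Choice of the code.* Put $c_1=c_0/(4\mu_0)$. For each codeword let $Z$ be the probability that, when it is written, it is misread and $\mu\le\mu_0$. By (4), the ensemble mean of $Z$ is at most $\bar Z=\mathbb E[e^{-\Lambda\mu};\mu\le\mu_0]$.

Let $U$ be the number of good codewords if this is at least $M$, and zero otherwise. Then $U$ is at least $2M$ minus twice the number of codewords which are not good. So $\mathbb EU\ge2M(1-2/(N\delta))$. Consequently some realisation has $U\ge M$ and

$$\sum Z\le\frac{\bar Z\,U}{1-2/(N\delta)}.$$

Keep its $M$ good codewords with the smallest $Z$. Deleting competitors cannot increase an error probability. Adding the contribution (5) of the event $\mu>\mu_0$ proves (3). $\square$

## V. A lower bound valid for all codes

The converse has the same form, with an amplified signal in place of an attenuated one.

**Proposition 2.** *For any jitter distribution, $\delta>0$, $0<\eta\le1$ and $\Lambda=c_1N\delta T$,*

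$$P^*\ge(1-e^{-\Lambda\eta})\,G(R-\delta,-\eta).\tag{6}$$

*This holds even if the encoder and the decoder know the jitter.*

*Proof.* Fix a jitter vector with $\sum_tC(\psi_{-\eta}(x_t))\le(R-\delta)T$, and any code and decoder. Put $S=\sum_tS_t$, with $S_t$ as above, and $\rho=c_0\eta$. The decoding regions are disjoint and $\prod_tq_{x_t}$ is a probability density. Therefore $\mathbb E[e^{-S};\text{correct}]\le1/M$. Lemma 1(c) gives $\mathbb Ee^{\rho S}\le2^{\rho NT(R-\delta)}$. By Hölder's inequality,

$$\Pr(\text{correct})\le M^{-\rho/(1+\rho)}\big(\mathbb Ee^{\rho S}\big)^{1/(1+\rho)}\le2^{-N\delta T\rho/(1+\rho)}\le e^{-\Lambda\eta}.$$

Averaging over the jitter gives (6). $\square$

These bounds already give a rate of convergence for the capacity limit found in [1]. Let the jitter be stationary and ergodic, and put $\bar C=\mathbb E\,C(x_1)$. If $R+K/N<\bar C$, then for small $\eta>0$ the ergodic theorem gives $G(R+K/N,\eta)\to0$ as $T\to\infty$. So $P^*\to0$ by (3). If $R>\bar C$, then (6) gives $P^*\to1$ in the same way. Thus the capacity per probe lies in $[\bar C-K/N,\bar C]$ at every SNR, with an absolute constant $K$.

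## VI. The sector error rate of the best interleaved code

To use (3) and (6) we must know how fast $G$ can vary with $\eta$. Here the Gaussian pulse and Gaussian jitter enter.

A reading on the verge of being lost has $u_t^2\approx L$. Attenuating it by $e^{-\eta}$ is like multiplying $u_t^2$ by $1+\eta/L$. The logarithm of the outage probability is at most of order $LT$ in size, so this should change it by $O(\eta T)$, with no dependence on $L$. Readings with $u_t$ near zero do not respond to such a dilation and need a separate argument. Appendix B gives the complete proof of the following statement.

**Lemma 3.** *Let $0<R_0<1/2$. There is $B=B(R_0,\gamma)\ge1$ such that for all $T$, $\sigma$, $\Sigma$ and $r\in[R_0,1-R_0]$,*

$$G(r,\eta)\le Be^{BT\eta}P_{out}(r)\quad(\eta\ge0),\qquad G\Big(r,-\frac1{2T}\Big)\ge\frac{P_{out}(r)}B.$$

**Theorem 1.** *Let $0<R<1$ and $\gamma>0$. There is $K=K(R,\gamma)$ such that for all $N,T\ge1$, all $\sigma>0$ and all correlation matrices $\Sigma$, the channel (1) satisfies*

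$$K^{-1}P_{out}(R-K/N)\le P^*\le K\,P_{out}(R+K/N).\tag{7}$$

*The lower bound holds even if the jitter is known to the encoder and the decoder.*

*Proof.* Take $R_0=\frac12\min(R,1-R)$ and $\delta=K_1/N$. Choose $K_1\ge4$ so large that Proposition 1 applies and $c_1K_1\ge2B$. Then $\Lambda\ge2BT$.

If $\delta\le R_0$, Lemma 3 applies at the rates $R\pm\delta$. From (3),

$$P^*\le\frac{2B\Lambda}{\Lambda-BT}P_{out}(R+\delta)\le4BP_{out}(R+\delta).$$

From (6) with $\eta=1/(2T)$,

$$P^*\ge(1-e^{-1})B^{-1}P_{out}(R-\delta).$$

This gives (7) with $K=\max(4B,K_1/R_0)$. If $\delta>R_0$, then $K/N>1$ and (7) is trivial. $\square$

Could the shift $K/N$ be replaced by something smaller, at the price of a larger factor in front? For the upper bound it cannot, as we show in Appendix C.

**Proposition 3.** *Let the $J_t$ be independent. There is $c=c(R,\gamma)>0$ such that for every $N$ there is a noise level $\sigma$ with $P^*/P_{out}(R+c/N)\to\infty$ as $T\to\infty$.*

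## VII. The error floor at a fixed interleaving depth

Fix $T$ and a non-singular $\Sigma$, and suppose $RT$ is not an integer. Put $d=T-\lfloor RT\rfloor$ and $\theta=RT-\lfloor RT\rfloor$. At weak noise an outage requires $d$ damaged readings, and the most likely way to damage them is described by

$$\mathcal E=\min\{v^\top\Sigma^{-1}v:\ |v_t|\ge1\text{ for at least }d\text{ indices }t\}.\tag{8}$$

Quadratic programmes of this kind are known to govern Gaussian tails [14], and the Laplace calculation below follows that pattern.

The feasible set is a finite union of closed convex sets, so there are finitely many minimisers. For a minimiser $v$ put

$$\nu_t=v_t(\Sigma^{-1}v)_t,\qquad\mathcal P=\{t:\nu_t>0\},\qquad\mathcal Z=\{t:|v_t|=1,\ \nu_t=0\}.$$

Varying one coordinate shows that $(\Sigma^{-1}v)_t=0$ if $|v_t|\ne1$, and that $\nu_t\ge0$ if $|v_t|=1$. So $\Sigma^{-1}v$ is supported on $\mathcal P$, which is non-empty. Exactly $d$ coordinates have $|v_t|\ge1$, since otherwise a coordinate in $\mathcal P$ could be moved inwards.

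Let $m$ be the least value of $|\mathcal P|$ over the minimisers, and let $\Sigma_{\mathcal P}$ be the principal submatrix on $\mathcal P$. Summing over minimisers, define

$$A(R)=\sum_{v:\,|\mathcal P|=m}\frac{(\gamma/4\pi)^{m/2}}{\sqrt{\det\Sigma_{\mathcal P}}}\,\Pr\big(v_tu_t>0\ \forall t\in\mathcal Z\mid u_{\mathcal P}=0\big)\int_{s_t>0,\ \sum_{\mathcal P}C(s_t)\le\theta}\ \prod_{t\in\mathcal P}s_t^{\gamma\nu_t-1}ds_t.\tag{9}$$

This is positive, finite and continuous in $R$ between consecutive multiples of $1/T$.

**Theorem 2.** *Fix $\gamma$, $T$, a non-singular $\Sigma$ and $R\in(0,1)$ with $RT\notin\mathbb Z$. As $N\to\infty$ and $\sigma\to0$, at any relative speed,*

$$P^*=(1+o(1))\,A(R)\,\frac{\sigma^{\gamma\mathcal E}}{(\ln(1/\sigma))^{m/2}}.\tag{10}$$

*Proof.* Write $\Pi=\sigma^{\gamma\mathcal E}L^{-m/2}$. Constants may now depend on the fixed parameters. We first show that $P_{out}(R)\sim A(R)\Pi$.

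In an outage, at most $\lfloor RT\rfloor$ readings have $C(x_t)>RT/(\lfloor RT\rfloor+1)$. So at least $d$ readings have $u_t^2\ge L-K$, and $u/\sqrt{L-K}$ is feasible in (8). Suppose that in addition $u/\sqrt L$ lies outside small fixed neighbourhoods of the minimisers. Then $u^\top\Sigma^{-1}u\ge(\mathcal E+c)L$ for large $L$. This has probability $o(\Pi)$, because $2\gamma u^\top\Sigma^{-1}u$ is chi-square.

Near a minimiser $v$, write $u=\sqrt Lv+\zeta$, and put $\xi_t=2\sqrt Lv_t\zeta_t$ for $t\in\mathcal P$. In the variables $(\xi_{\mathcal P},\zeta_{\mathcal P^c})$ the density is

$$\frac{\sigma^{\gamma\mathcal E}}{(2\sqrt L)^{|\mathcal P|}}\,\frac{(\gamma/\pi)^{T/2}}{\sqrt{\det\Sigma}}\,\exp\Big(-\gamma\sum_{t\in\mathcal P}\nu_t\xi_t-\gamma\zeta^\top\Sigma^{-1}\zeta\Big).$$

In this neighbourhood the $d$ readings with $u_t^2\ge L-K$ must be those with $|v_t|\ge1$. So an outage forces $\xi_t\ge-K$ on $\mathcal P$. On that region the exponential is dominated by the integrable function $\exp(-\gamma\sum\nu_t\xi_t-c\|\zeta_{\mathcal P^c}\|^2)$.

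As $L\to\infty$ with the new variables fixed, $\zeta_{\mathcal P}\to0$, and almost everywhere

$$C(x_t)\to\begin{cases}1,&|v_t|<1,\\0,&|v_t|>1,\\C(e^{-\xi_t}),&t\in\mathcal P,\\\mathbf 1\{v_t\zeta_t<0\},&t\in\mathcal Z.\end{cases}$$

Since $0<\theta<1$, the limiting outage condition is that $v_t\zeta_t>0$ on $\mathcal Z$ and $\sum_{\mathcal P}C(e^{-\xi_t})\le\theta$. Dominated convergence and the substitution $s_t=e^{-\xi_t}$ give $P_{out}(R)\sim A(R)\Pi$.

Now fix small $\delta,\eta>0$ and split the integral in (3) at $\eta$. Since $\Lambda\to\infty$, Lemma 3 shows that the part above $\eta$ is $o(P_{out}(R+\delta))$. Together with (6), this gives

$$(1-o(1))\,G(R-\delta,-\eta)\le P^*\le(1+o(1))\,G(R+\delta,\eta).$$

The quantity $G(R+\delta,\eta)$ is at most the outage probability at rate $R+\delta$ and noise level $\sigma e^\eta$. Likewise $G(R-\delta,-\eta)$ is at least that at rate $R-\delta$ and noise level $\sigma e^{-\eta}$. So all limit points of $P^*/\Pi$ lie between $A(R-\delta)e^{-\gamma\mathcal E\eta}$ and $A(R+\delta)e^{\gamma\mathcal E\eta}$. Let $\delta,\eta\to0$. $\square$

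By Theorem 1, the order $P^*\asymp\Pi$ as $\sigma\to0$ also holds for each fixed, sufficiently large $N$.

For $T=1$, let $C(x_c)=R$. The floor discovered in [1] is then exactly

$$P^*\sim\frac{(x_c\sigma)^\gamma}{\sqrt{\pi\gamma\ln(1/\sigma)}}.$$

As a second example take autoregressive jitter, $\Sigma_{st}=\varrho^{|s-t|}$ with $0\le\varrho<1$. Fix a set $\mathcal S$ of $d$ indices with successive gaps $g_1,\dots,g_{d-1}$. Minimising over the other coordinates leaves the form $\Sigma_{\mathcal S}^{-1}$. It is tridiagonal with non-positive off-diagonal entries, so we may take all $v_t\ge1$ on $\mathcal S$. Put $\beta_j=(1-\varrho^{g_j})/(1+\varrho^{g_j})$ and $\beta_0=\beta_d=1$. The entries of $\Sigma_{\mathcal S}^{-1}\mathbf 1$ are $(\beta_{j-1}+\beta_j)/2>0$. The minimum is therefore attained at $\mathbf 1$ and equals $1+\sum_{j=1}^{d-1}\beta_j$. Consecutive indices are best, so

$$\gamma\mathcal E=\gamma\Big(1+(d-1)\frac{1-\varrho}{1+\varrho}\Big),\qquad m=d.$$

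This moves from the Singleton exponent $\gamma d$ at $\varrho=0$ to the non-interleaved exponent $\gamma$ as $\varrho\to1$.

## VIII. On the depth of interleaving

Since Theorem 1 is uniform in $T$, we can also let the depth grow.

**Theorem 3.** *Fix $\gamma$, $R\in(0,1)$ and a stationary correlation function $\varrho\ge0$, with $\Sigma_{st}=\varrho(s-t)$. Let $N,T\to\infty$ and $\sigma\to0$ at any relative speeds.*

(a) *If $\ell=\sum_{k\in\mathbb Z}\varrho(k)<\infty$, then*

$$\ln\frac1{P^*}=(1+o(1))\,\frac{\gamma(1-R)}{\ell}\,T\ln\frac1\sigma.$$

(b) *If $\varrho(k)\asymp(1+|k|)^{-\alpha}$ with $0<\alpha<1$, then $\ln(1/P^*)\asymp T^\alpha\ln(1/\sigma)$.*

*Proof.* By Theorem 1 and monotonicity in the rate, it suffices to prove the same estimates for $P_{out}(r)$ at each fixed $r\in(0,1)$.

Fix a small $\beta>0$. In an outage at most $rT/(1-\beta)$ readings have $C(x_t)>1-\beta$, and the others have $u_t^2\ge L-O(1)$. As $\beta$ is arbitrary, an outage forces $\|u\|^2\ge(1-r-o(1))TL$. The Gaussian concentration inequality [16] gives

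$$\Pr\big(\|u\|\ge\mathbb E\|u\|+s\big)\le e^{-\gamma s^2/\|\Sigma\|},$$

and $\mathbb E\|u\|\le\sqrt{T/2\gamma}$. Hence

$$-\ln P_{out}(r)\ge(1-o(1))\,\gamma(1-r)TL/\|\Sigma\|.$$

The norm $\|\Sigma\|$ is at most the largest row sum. This is at most $\ell$ in case (a) and $KT^{1-\alpha}$ in case (b).

For the opposite bound, shift $u$ by $\Sigma w$. The relative entropy of the shifted law with respect to the original is $\gamma w^\top\Sigma w$. If the shifted vector is in outage with probability tending to one, the data processing inequality gives

$$-\ln P_{out}(r)\le(1+o(1))(\gamma w^\top\Sigma w+\ln2).$$

In case (a), let $w_t=(1+\beta)\sqrt L/\ell$ for $t\le n=\lceil(1-r+\beta)T\rceil$, and $w_t=0$ otherwise. For all but $O(1)$ indices $t\le n$ we have $(\Sigma w)_t\ge(1+\beta/2)\sqrt L$. The expected capacity of these readings tends to zero uniformly. The readings with $t>n$ contribute at most $(r-\beta)T$. By Markov's inequality the probability of outage tends to one. Finally $w^\top\Sigma w\le(1+\beta)^2nL/\ell$, and we let $\beta\to0$.

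In case (b), let every $w_t$ equal $K\sqrt L\,T^{\alpha-1}$, with $K$ so large that $(\Sigma w)_t\ge2\sqrt L$ for all $t$. The same argument applies, and $w^\top\Sigma w=O(LT^\alpha)$. $\square$

In the regime of part (a), reaching a sector error rate $\varepsilon$ takes a depth

$$T\sim\frac{\ell\,\ln(1/\varepsilon)}{\gamma(1-R)\ln(1/\sigma)}.$$

This confirms the proportionality to the correlation length proposed in [1] and identifies the coefficient. Under the long memory of part (b), the error exponent grows only as $T^\alpha$.

## IX. Conclusion

For the Gaussian global jitter channel, the outage probability determines the best sector error rate up to a constant factor and a bounded number of bits per reading of the array. This holds for all array sizes, depths, noise levels and time correlations. The exact error floor of Theorem 2 and the depth law of Theorem 3 follow from the same uniform bounds.

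We have not optimised the constant $K$. The codes are obtained by random selection, may depend on the noise level and the jitter statistics, and are decoded by exhaustive search. We do not know whether efficiently decodable codes can meet (7).

## Appendix A. The derivation of Lemma 1

(a) For a fixed input law on the real Gaussian channel, the derivative of the mutual information in nats with respect to the SNR is half the minimum mean square error [15]. That error is non-increasing in the SNR. Our channel is equivalent to inputs $\pm1$ at SNR $x^2/4$, so

$$I'(x)=\frac x4\,\mathbb E\operatorname{sech}^2(V/2).$$

This gives monotonicity, concavity in $x^2$, the bound $I\le x^2/8$, and both estimates for $x\le1$.

For $x\ge1$ use the identity

$$\mathbb Ef(V)=\frac{e^{-x^2/8}}{x\sqrt{2\pi}}\int f(v)e^{v/2}e^{-v^2/2x^2}dv.\tag{11}$$

If $f>0$ and $\int f(v)e^{v/2}dv<\infty$, the right side is $\asymp e^{-x^2/8}/x$. Apply this to $f=\operatorname{sech}^2(v/2)$ and to $f=\ln(1+e^{-v})$.

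(b) For $x\ge1$ and large $\kappa$, part (a) gives $\ln2-I(x)\ge e^{-\kappa x^2}\ge\ln(1+e^{-\kappa x^2})$. For $x\le1$, the function $\ln(2/(1+e^{-\kappa x^2}))$ is concave in $x^2$, vanishes at $0$ and exceeds $1/8$ at $x=1$. It is therefore at least $x^2/8$.

(c) Let $|\rho|\le1/4$. The second derivative of $\ln\mathbb Ee^{-\rho i_x}$ in $\rho$ is the variance of $i_x$ under the tilted law. Since $\mathbb Ee^{-\rho i_x}\ge2^{-1/4}$, this variance is at most $K\,\mathbb E[(i_x-a)^2e^{-\rho i_x}]$ for any number $a$.

For $x\le1$ take $a=0$ and use $|i_x|\le|V|$, which gives the bound $Kx^2$. For $x\ge1$ take $a=\ln2$ and apply (11) to $f=(1+e^{-v})^{1/4}\ln^2(1+e^{-v})$, which gives $Ke^{-x^2/8}/x$. In both cases part (a) yields

$$\ln\mathbb Ee^{-\rho i_x}\le-\rho I(x)+K\rho^2\frac{xI'(x)}{1+x^2}.$$

By (a), $xI'(x)$ changes by a bounded factor when $\ln x$ changes by at most $1/(1+x^2)$. So for $|\eta|\le1$,

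$$\eta\big(I(x)-I(\psi_\eta(x))\big)\ge c\,\eta^2\frac{xI'(x)}{1+x^2}.$$

Taking $\rho=c_0\eta$ with $c_0=\min(1/4,c/K)$ proves (c). $\square$

## Appendix B. The derivation of Lemma 3

Here constants depend only on $R_0$ and $\gamma$. For $-1/2\le\tau\le1$ put

$$X_\tau(v)=\sigma^{-1}e^{-v^2-\tau(1+v^2)},\qquad F_\tau(u)=\sum_tC(X_\tau(u_t)),\qquad O_\tau=\{F_\tau\le rT\}.$$

Thus $x_t=X_0(u_t)$ and $P_{out}(r)=\Pr(u\in O_0)$.

**Step 1: the cost of stronger jitter.** We claim that

$$\Pr(u\in O_\tau)\ge e^{-KLT},\tag{12}$$

$$\Pr(\lambda u\in O_\tau)\le e^{K(\lambda^2-1)LT}\Pr(u\in O_\tau)\qquad(\lambda\ge1).\tag{13}$$

Write $u=(\Sigma/2\gamma)^{1/2}z$, with $z$ standard Gaussian in $\mathbb R^T$. We have $X_\tau(v)\le e^{L+1/2-v^2/2}$. So for $\lambda^2=KL$ with $K$ large, $\mathbb E\,C(X_\tau(\lambda u_t))\le R_0/2$. By Markov's inequality, $\lambda u\in O_\tau$ with probability at least $1/2$, and $\|z\|^2\le4T$ with probability at least $3/4$. A change of variables gives

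$$\Pr(u\in O_\tau)=\mathbb E\big[\lambda^Te^{-(\lambda^2-1)\|z\|^2/2};\ \lambda u\in O_\tau\big]\ge\tfrac14e^{-2\lambda^2T}.$$

This is (12).

Now let $\lambda\ge1$ be arbitrary, and put $P=\Pr(u\in O_\tau)$ and $\vartheta=2(1-\lambda^{-2})$. If $\vartheta\le1$, Hölder's inequality gives

$$\Pr(\lambda u\in O_\tau)=\lambda^{-T}\mathbb E\big[e^{\vartheta\|z\|^2/4};\ u\in O_\tau\big]\le P\,(2^{T/2}/P)^\vartheta.$$

If $\vartheta>1$, the last expression exceeds one and the bound still holds. Now (13) follows from (12) and $\vartheta\le2(\lambda^2-1)$.

**Step 2: small attenuation.** Let $-1/2\le\tau_1<\tau_2\le1$ and $\tau=\tau_2-\tau_1$. We claim that

$$\Pr(u\in O_{\tau_2})\le Ke^{K\tau LT}\Pr(u\in O_{\tau_1}).\tag{14}$$

Let $\tilde u$ be an independent copy of $u$, and let $\tilde{\mathbb E}$ denote expectation over $\tilde u$ with $u$ fixed. Put

$$\alpha=1+\tau_1,\qquad\lambda^2=e^{8\tau}\Big(1+\frac{2\tau}\alpha\Big),\qquad\epsilon^2=\frac{\gamma(e^{8\tau}-1)}{2\alpha},\qquad u^\pm=\lambda u\pm\epsilon\tilde u.$$

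Then $\epsilon^2\asymp\tau$ and $\lambda^2+\epsilon^2\le1+K\tau$. The vector $u^+$ has the law of $\sqrt{\lambda^2+\epsilon^2}\,u$. A one-dimensional Gaussian integral gives

$$\tilde{\mathbb E}\,X_{\tau_1}(u_t^\pm)^2=X_{\tau_1}(u_t)^2e^{-4\tau(1+u_t^2)}.\tag{15}$$

Define

$$Y_t=\frac{X_{\tau_1}(u^+_t)^2+X_{\tau_1}(u^-_t)^2}{2X_{\tau_2}(u_t)^2},\qquad b_t=\min\big(1,\tau(1+u_t^2)\big).$$

By (15),

$$\tilde{\mathbb E}(1-Y_t)=1-e^{-2\tau(1+u_t^2)}\ge b_t/2.$$

The inequality of the arithmetic and geometric means gives $Y_t\ge e^{-K\tau(u_t^2+\tilde u_t^2)}$. Hence

$$1-Y_t\le Kb_t(1+\tilde u_t^2).$$

Since $C$ is concave in $x^2$, it lies below its tangent in that variable. Let $w_t>0$ be the value of $xC'(x)/2$ at $x=X_{\tau_2}(u_t)$. Then

$$\tfrac12\big(F_{\tau_1}(u^+)+F_{\tau_1}(u^-)\big)\le F_{\tau_2}(u)-\Delta,\qquad\Delta=\sum_tw_t(1-Y_t).$$

We have $\tilde{\mathbb E}\Delta\ge\frac12\sum_tw_tb_t$. By Minkowski's inequality, the positive part of $\Delta$ has $L^2$ norm at most $K\sum_tw_tb_t$. Neither bound involves the correlations. The Cauchy–Schwarz inequality now gives $\Pr(\Delta>0\mid u)\ge c$.

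When $\Delta>0$, at least one of $F_{\tau_1}(u^\pm)$ is less than $F_{\tau_2}(u)$. By the symmetry of $\tilde u$,

$$\Pr(u^+\in O_{\tau_1}\mid u)\ge c/2\qquad\text{for all }u\in O_{\tau_2}.$$

Integrating over $u$ and applying (13) proves (14).

Next, $L\le(1+u_t^2)(1+x_t^2)$, because either $L=1$ or $L=u_t^2+\ln x_t$. So for $0\le\eta\le1$ we have $\psi_\eta(x_t)\ge X_{\eta/L}(u_t)$, and (14) gives

$$G(r,\eta)\le\Pr(u\in O_{\eta/L})\le Ke^{KT\eta}P_{out}(r).$$

Similarly, for $\eta=1/(2T)$,

$$G(r,-\eta)\ge\Pr(u\in O_{-\eta/L})\ge P_{out}(r)/K.$$

**Step 3: large attenuation.** It remains to treat $\eta>1$. Let $O'=\{u:\sum_tC(x_t/e)\le rT\}$. We show that for every $\sigma$,

$$\Pr(u\in O')\le e^{KT}\Pr(u\in O_0).\tag{16}$$

Applying (16) at the noise levels $\sigma,e\sigma,e^2\sigma,\dots$ then gives $G(r,\eta)\le e^{KT\lceil\eta\rceil}P_{out}(r)$, which completes the lemma.

For bounded $L$, (16) follows from (12). So assume that $L=\ln(1/\sigma)$ exceeds a large constant.

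*Case $T\le L^3$.* The event $\max_tu_t^2>L^5$ has probability at most $Te^{-\gamma L^5}$. By (12), this is less than $\Pr(u\in O_0)$. Take $u\in O'$ outside this event, and put $\lambda^2=1+8/L$. We compare $C(X_0(\lambda u_t))$ with $C(x_t/e)$.

- If $u_t^2\ge L/4$, the former is at most $C(x_t/e^2)$.
- If $u_t^2<L/4$, the former exceeds the latter by at most $1-C(x_t/e)\le\exp(-e^L)$, by Lemma 1(a).

Some reading has $C(x_t/e)\le1-R_0$. For this reading $e^{-L^5}\le x_t\le K$, so it is of the first kind. By Lemma 1(a),

$$C(x_t/e)-C(x_t/e^2)\ge ce^{-2L^5}>T\exp(-e^L).$$

Hence $\lambda u\in O_0$, and (13) gives (16).

*Case $T>L^3$.* Use the vector $u^+$ of Step 2 with $\tau_1=0$ and $\tau_2=4/L$. Put

$$\Delta_t=C(x_t/e)-\tilde{\mathbb E}\,C(X_0(u_t^+)).$$

Suppose $x_t\le L^{3/2}$. Then $u_t^2\ge L/4$, so (15) and Jensen's inequality give $\Delta_t\ge C(x_t/e)-C(x_t/e^2)\ge0$. If also $C(x_t/e)\ge R_0/4$, then Lemma 1(a) gives $\Delta_t\ge e^{-L^3}$.

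Suppose $x_t>L^{3/2}$. Then $1-C(x_t/e)\le Ke^{-cL^3}$. Given $u$, the variable $u_t^+$ is Gaussian with variance $\asymp1/L$. Whatever its mean, $|u_t^+|\ge\sqrt L$ with probability at least $e^{-KL^2}$, and then $X_0(u_t^+)\le1$. Therefore

$$\Delta_t\ge(1-C(1))e^{-KL^2}-Ke^{-cL^3}\ge e^{-L^3}.$$

Now let $u\in O'$. Either at least $R_0T/4$ readings have $C(x_t/e)\ge R_0/4$, or $\sum_tC(x_t/e)\le R_0T/2$. In both cases

$$\tilde{\mathbb E}F_0(u^+)\le rT-\tfrac14R_0Te^{-L^3}.$$

By Markov's inequality, $\Pr(u^+\in O_0\mid u)\ge\frac14R_0e^{-L^3}\ge\frac14R_0e^{-T}$. Since $\lambda^2+\epsilon^2\le1+K/L$, integrating over $u$ and applying (13) gives (16). $\square$

## Appendix C. The derivation of Proposition 3

Here constants depend only on $\gamma$. Let $H(y)=\Pr(x_1^2\le y)$. For $y\le\sigma^{-2}$ we have $H(y)=\operatorname{erfc}\sqrt z$, where $z=-\gamma\ln(\sigma\sqrt y)$. The function $e^z\operatorname{erfc}\sqrt z$ is decreasing and is $\asymp(1+z)^{-1/2}$. Hence for $y\le y'$,

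$$\min\{1,(y'/y)^{\gamma/2}H(y)\}\le H(y')\le K(y'/y)^\gamma H(y).\tag{17}$$

Let $s=\Theta N$, where $\Theta$ is a large number fixed below. Choose $\sigma$ so that $H(1/s)=e^{-s}$. We claim that $\mathbb Ee^{-sC(x_1)}\le Ke^{-s}$. By Lemma 1(a) and (17):

- the region $x_1^2\le1$ contributes at most $\sum_{j\ge0}e^{-cj}H((j+1)/s)\le Ke^{-s}$;
- the region $1<x_1^2\le s$ contributes at most $e^{-cs}H(s)\le Ke^{-s}$;
- on the region $x_1^2>s$ we have $s(1-C(x_1))\le K$.

This proves the claim. Chernoff's bound then gives

$$P_{out}(R+1/s)\le K^Te^{-s(1-R)T}.\tag{18}$$

Take any code with $T$ large, and let $k=\lfloor RT\rfloor-1$. Since $M\ge2\cdot2^{Nk}$, at least half of the messages can be arranged in disjoint pairs whose codewords agree in the first $k$ rows.

If $x_t^2\le1/N$ for all $t>k$, the two noiseless signals of each pair are within distance $\sqrt T$. The average of their two error probabilities is then at least $\Pr(\mathcal N(0,1)>\sqrt T/2)\ge K^{-T}$, even if the jitter is known. By (17), for large $\Theta$,

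$$P^*\ge K^{-T}H(1/N)^{T-k}\ge K^{-T}\big(\Theta^{\gamma/2}e^{-s}\big)^{T-k}.$$

Since $(1-R)T\le T-k\le(1-R)T+2$, comparison with (18) gives

$$\frac{P^*}{P_{out}(R+1/(\Theta N))}\ge e^{-2s}\Big(\frac{\Theta^{\gamma(1-R)/2}}K\Big)^T.$$

For $\Theta=\Theta(R,\gamma)$ large enough, the right side tends to infinity with $T$. $\square$
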